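# UNIVERSAL CONSISTENCY OF THE SCENARIO APPROACH FOR INTERSECTION-CLOSED CLASSES OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convex scenario program with finitely many variables, the violation probability of the solution tends to zero almost surely, whatever the law of the independent and identically distributed constraints. This paper determines which intersection-closed classes of closed constraint sets share this property. The decision space is compact and metrizable, the cost is lower semicontinuous, and ties are broken lexicographically; neither convexity nor finite dimension is assumed. If the class contains a certain infinite configuration of support constraints, called a tree, then under some distribution the violation probability tends to *one* almost surely. Otherwise, under every distribution, it tends to *zero* almost surely, and the probability that it exceeds any fixed positive level decays exponentially. In the second case two simpler configurations decide the rate of the expected violation probability, which is exponential, of order $1/N$, or arbitrarily slow. For closed convex constraints on a convex domain, with linear tie-break, a linear cost gives consistency under every distribution if and only if the domain is finite-dimensional. On a convex body in $\mathbb R^d$, a $C^2$ cost without critical points does so if and only if it is quasiconvex.

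**Key words.** scenario approach, nonconvex programming, violation probability, universal consistency, support constraints

**AMS subject classifications.** 90C15, 90C26, 60F15

## 1. Introduction.

A scenario program is an optimization problem of the form

$$
\min_{\theta\in\Theta}\ c(\theta)\quad\text{subject to}\quad \theta\in C_i\ \text{ for } i=1,\dots,N, \tag{1}
$$

where the *scenarios* $C_1,C_2,\dots$ are closed subsets of $\Theta$, drawn independently from an unknown distribution $\mathsf P$. Its solution $\theta_N^*$ is useful if it is likely to satisfy the next constraint as well.

**Definition 1.** The *violation probability* of a point $\theta$ is $\mathsf V(\theta)=\mathsf P[\{C:\theta\notin C\}]$. We write $\mathsf V_N=\mathsf V(\theta_N^*)$.

For convex programs, $\mathsf V_N$ can be bounded with no knowledge of $\mathsf P$.

**Theorem 2** (Calafiore, Campi [5]). *Suppose that $\Theta\subseteq\mathbb R^d$ and the scenarios are closed and convex, that $c$ is linear, and that every finite program has a unique solution. Then, for $N\ge d$ and $\varepsilon\in(0,1)$,*

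$$
\Pr[\mathsf V_N>\varepsilon]\le\binom Nd(1-\varepsilon)^{N-d}. \tag{2}
$$

The sharp form of (2) is due to Campi and Garatti [6]. Ramponi [16, Proposition 12] deduced from it that $\mathsf V_N\to0$ almost surely. Under a coercivity assumption he then proved that the optimal cost converges to the value of the *essential robust problem*, $\min\{c(\theta):\mathsf V(\theta)=0\}$. His paper ends by proposing to weaken convexity. The difficulty he points out is that, without convexity and finite dimension, no general bound strong enough for the Borel–Cantelli lemma is available.

Convergence of the cost has since been extended to nonconvex programs [2, 15]. Convergence of the violation probability is a separate matter.

*Example 1.* Let $\Theta=[0,1]$, $c(\theta)=\theta$, and $x_j=1-1/j$. A scenario consists of the point $1$ and of those $x_j$ for which an independent fair coin shows heads. Then $\theta_N^*$ is the first $x_j$ contained in all $N$ scenarios. It converges almost surely to $1$, which solves the essential robust problem. Yet $\mathsf V_N=1/2$ for every $N$. (Independent coins are used in a similar way in [18].) □

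The user of Theorem 2 knows only that the scenarios belong to a certain *class*, the closed convex sets. We ask which other classes can take its place. We keep one structural property of convex sets, closure under intersections, so that a scenario may itself consist of many requirements. We call a class *universally consistent* if $\mathsf V_N\to0$ in probability under every distribution on it.

For a compact metrizable $\Theta$, a lower semicontinuous cost, and a lexicographic tie-break, we show that universal consistency has exactly one obstruction. It is a configuration of support constraints whose definition involves no probability. When it is absent, $\Pr[\mathsf V_N>\varepsilon]$ decays exponentially for every $\mathsf P$ and $\varepsilon>0$, so the Borel–Cantelli argument of [16] applies. When it is present, some distribution makes $\mathsf V_N\to1$ almost surely.

*Structure of the paper.* Section 2 fixes the setting and summarizes the results. Section 3 studies the obstruction. Section 4 states and proves the main results, Theorems 11 and 12. Section 5 returns to convex constraints, and section 6 concludes.

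## 2. Formalization of the problem: classes of constraints.

### 2.1. Scenario programs over a class.

Two assumptions hold throughout.

**Assumption 1.** *The space $\Theta$ is compact and metrizable, and $c:\Theta\to\mathbb R$ is lower semicontinuous. Ties are broken by fixed continuous real functions $g_1,g_2,\dots$ that separate points. We write $\theta\prec\theta'$ if $(c,g_1,g_2,\dots)$ is lexicographically smaller at $\theta$ than at $\theta'$.*

**Assumption 2.** *The class $\mathcal C$ consists of closed subsets of $\Theta$, contains $\Theta$, and is closed under finite and countable intersections.*

To allow infeasible programs, we adjoin to $\Theta$ and to every constraint set an isolated point $\infty$ of infinite cost. An infeasible program then has solution $\infty$ and violation probability $0$. Thus $\mathsf V_N>\varepsilon$ means that a solution exists and has violation probability above $\varepsilon$, as in [16, Theorem 2].

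Minimizing $c,g_1,g_2,\dots$ in turn shows that every nonempty closed set $K$ has a least point $\operatorname{sol}(K)$. We use constantly that

$$
K\subseteq K'\ \Longrightarrow\ \operatorname{sol}(K')\preceq\operatorname{sol}(K),\quad\text{with equality if and only if }\operatorname{sol}(K')\in K. \tag{3}
$$

Closed sets carry the Borel structure of the Hausdorff metric, in which membership and countable intersection are Borel; see [12] for background. The map $\operatorname{sol}$ is Borel too. Indeed, if $g$ is lower semicontinuous, so is $K\mapsto\min_Kg$. The set $\arg\min_Kg$ meets a closed set $F$ exactly when $K\cap F\ne\varnothing$ and $\min_{K\cap F}g=\min_Kg$. Hence each successive minimization is a Borel operation.

A *distribution on $\mathcal C$* is a Borel probability carried by a Borel set contained in $\mathcal C$. By Lusin's theorem, the law of a Borel map from a standard probability space into $\mathcal C$ is such a distribution.

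A *list* is a finite or countable sequence of closed sets. We write $S+R$ for concatenation and $S-C$ for the deletion of one entry, and we let $\operatorname{sol}(S)=\operatorname{sol}(\bigcap S)$. The empty intersection is $\Theta$.

**Definition 3.** An entry $C$ of a list $S$ is a *support constraint over* a closed set $H$ if $\operatorname{sol}(H+S-C)\notin C$. When $H=\Theta$ we omit "over $H$." A list is *irredundant over $H$* if all its entries are support constraints over $H$. The *Helly dimension* of $\mathcal C$ is the supremum of the lengths of the finite lists in $\mathcal C$ that are irredundant over some $H\in\mathcal C$.

By (3), a support constraint is one whose deletion changes the solution.

### 2.2. Chains, towers, and trees: main results.

**Definition 4.** Each of the following objects includes a sequence $H_1\supseteq H_2\supseteq\cdots$ in $\mathcal C$.

1. In a *chain*, the points $\operatorname{sol}(H_n)$ are all distinct.
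2. In a *tower*, for every $n$ there is a list $T_n$ of $n$ members of $\mathcal C$ that is irredundant over $H_n$ and satisfies $H_{n+1}\subseteq\bigcap T_n$.
3. In a *tree*, there is a Borel map $\sigma\mapsto C_\sigma$ from $\{0,1\}^{\mathbb N}$ into $\mathcal C$ such that $(C_{\sigma_1},\dots,C_{\sigma_j})$ is irredundant over $H_n$ whenever $\sigma_1,\dots,\sigma_j$ have pairwise distinct prefixes of length $n$.

A tower has arbitrarily many support constraints, but those of one level are redundant at the next. In a tree, one fixed family of constraints supplies support constraints at every level.

Theorems 11 and 12 show that, under Assumptions 1 and 2, exactly one row of the following table applies. The constants in the rates may depend on $\mathsf P$.

| $\mathcal C$ has | Under every distribution | Under some distribution |
|---|---|---|
| no chain | $\mathsf E[\mathsf V_N]$ decays exponentially | |
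| a chain but no tower | $\mathsf E[\mathsf V_N]=O(1/N)$ | $\mathsf E[\mathsf V_N]\ge1/(8N)$ |
| a tower but no tree | $\mathsf E[\mathsf V_N]\to0$ | the convergence is arbitrarily slow |
| a tree | | $\mathsf V_N\to1$ almost surely |

In the first three rows, $\Pr[\mathsf V_N>\varepsilon]$ decays exponentially for each $\varepsilon>0$, and $\mathsf V_N\to0$ almost surely.

### 2.3. Discussion of the assumptions and comparison with earlier work.

A finite Helly dimension gives a bound of the form (2). This is the usual route beyond convexity; see [1] for the link with Helly-type theorems and [9] for scenario programs. The next example shows that it is not necessary for consistency, or even for the rate $1/N$.

*Example 2.* Let $\Theta=[0,1]$ and $c(\theta)=\theta$. We consider closed sets $C$ that contain $1$. A *gap* of $C$ is a bounded component of $\mathbb R\setminus C$. Every gap of an intersection contains a gap of one of the intersected sets, so both classes below satisfy Assumption 2.

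(A) Let $\mathcal C$ consist of the sets whose gaps $(a,b)$ all satisfy $b\ge2a$. The sets $[0,1]\setminus(2^{-i-1},2^{-i+1})$, $1\le i\le n$, are irredundant over $[2^{-n},1]$, so the Helly dimension is infinite. The intervals $[1-1/n,1]$ form a chain.

There is no tower. In a tower $m=\min H_2$ would be positive. If $(D_1,\dots,D_n)$ is irredundant over a subset of $H_2$, the solution obtained by deleting $D_i$ lies in a component $I_i$ of $[0,1]\setminus D_i$ of length at least $m/2$. The interval $I_i$ contains none of the other $n-1$ solutions, so no point lies in three of the intervals. Hence $n\le4/m$. This class belongs to the second row.

(B) Let $\mathcal C$ consist of the sets $C$ whose gaps all have length at least $(1-\min C)^2$. Put $H_n=[1-2^{-n},1]$ and $p_i=1-2^{-n}+(i-1)4^{-n}$. The lists $T_n=(H_n\setminus(p_{i-1},p_{i+1}))_{i=1}^n$ give a tower.

There is no tree. Every member of $\mathcal C$ is a finite union of intervals, so for some $m$ infinitely many $C_\sigma$ would have at most $m$ endpoints. For any $q$ of them, the solutions of their sublists over a suitable $H_n$ would realize all $2^q$ membership patterns. But $q$ such sets allow at most $2mq+1$ patterns. This class belongs to the third row. □

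The general nonconvex theory of Campi, Garatti, and Ramponi [7, 8, 10] bounds $\mathsf V_N$ a posteriori, through the size of a sublist that determines the observed solution. Our question is whether the class alone forces $\mathsf V_N$ to vanish. Berger and Jungers [3] study guarantees that are uniform in $\mathsf P$, for which they obtain separate necessary and sufficient conditions. The free lists of section 3 are a relative version of their shattered sets.

The closest results in form come from learning theory. Van Handel [19] characterizes separable universal Glivenko–Cantelli classes by the absence of an infinite independent configuration. Bousquet et al. [4] classify distribution-dependent learning rates. Hanneke and Xu [11] do so for empirical risk minimization, and our chains and towers are modeled on their sequences. The theorems in [11, 19] control *all* hypotheses compatible with the data, which here would mean all feasible points of (1). Such control fails already for convex sets in the plane: place the points of Example 1 on a circle and take convex hulls. A criterion that covers Theorem 2 must therefore use the optimality of $\theta_N^*$.

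Assumption 2 is a real restriction. Complements of open intervals in $[0,1]$ form a consistent class by the Glivenko–Cantelli theorem, while their intersections include Example 1. For a class that is not intersection-closed, our results give sufficient conditions, by passing to its closure under intersections.

## 3. Fundamental properties of trees.

This section gives two ways of finding a tree and shows that a tree destroys consistency. The first lemma turns many support constraints into a large violation probability.

**Lemma 5.** *Let $T=(D_j)$ be a list with at least $n$ support constraints over $H$, and let $\eta\in(0,1)$. Form a random set $C$ by omitting each $D_j$ independently with probability $\eta_j$ and intersecting the rest. Suppose that $\eta_j=\eta$ for $n$ of the support constraints, and that $\eta_j\le\eta$ whenever $H\not\subseteq D_j$. Then independent copies of $C$ satisfy, for every $N\ge0$,*

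$$
\Pr[\operatorname{sol}(H+C_1+\dots+C_N)\in C_{N+1}]\le\eta+(1-\eta^N)^n .
$$

*Proof.* Except with probability $(1-\eta^N)^n$, one of the $n$ designated support constraints, say $D$, is omitted from all of $C_1,\dots,C_N$. In that case

$$
\theta:=\operatorname{sol}(H+C_1+\dots+C_N)\preceq\operatorname{sol}(H+T-D)\prec\operatorname{sol}(H+T).
$$

Since $\theta\in H$, there is a $j$ with $\theta\notin D_j$, and then $H\not\subseteq D_j$. The set $C_{N+1}$ can contain $\theta$ only if it omits $D_j$, which has conditional probability at most $\eta$. ∎

Call a finite list *free over $H$* if all its sublists are irredundant over $H$. The next lemma extracts an exact configuration from an approximate one, in the spirit of Mycielski's theorem [13].

**Lemma 6.** *Let $C_1,C_2,\dots$ be independent with distribution $\mu$ on $\mathcal C$, and let $H_1\supseteq H_2\supseteq\cdots$ belong to $\mathcal C$. Suppose that, for every $j\ge0$,*

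$$
\lim_{k\to\infty}\Pr[\operatorname{sol}(H_k+C_1+\dots+C_j)\in C_{j+1}]=0. \tag{4}
$$

*Then $\mathcal C$ has a tree.*

*Proof.* A list fails to be free over $H_k$ exactly when, for some sublist $S$, an entry outside $S$ contains $\operatorname{sol}(H_k+S)$. By (4) and a union bound, for each $q$ the probability that $(C_1,\dots,C_q)$ is free over $H_k$ tends to $1$.

Let $B\subseteq\mathcal C$ be a Borel set carrying $\mu$. Through a Borel isomorphism, identify $B$ with a Borel subset of $[0,1]$. All topological notions in this proof refer to $[0,1]$. Index the coordinates of $B^{2^n}$ by the binary words of length $n$. Starting from any compact $G_0\subseteq B$ of positive measure, we construct indices $k_1<k_2<\cdots$ and compact sets $G_n\subseteq B^{2^n}$ of positive product measure such that, for $n\ge1$:

- (a) every tuple in $G_n$ is free over $H_{k_n}$;
- (b) if $x\in G_n$, and one of $x_{s0},x_{s1}$ is selected for each word $s$ of length $n-1$, the resulting tuple belongs to $G_{n-1}$.

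Suppose that $G_{n-1}$ has measure $p>0$, and put $q=2^{n-1}$. Applying the Cauchy–Schwarz inequality once in each of its $q$ coordinates shows that the tuples satisfying (b) have measure at least $p^{2^q}$. For $k_n$ large enough, those that also satisfy (a) have positive measure. Let $G_n$ be a compact subset of them of positive measure.

Pick $x^{(m)}\in G_m$ for every $m$. Let $Q$ be the countable set of binary sequences that are eventually zero, and let $\sigma|m$ denote the prefix of $\sigma$ of length $m$. Along a diagonal subsequence, $x^{(m)}_{\sigma|m}$ converges to a number $x(\sigma)$ for every $\sigma\in Q$.

Fix $n$, and choose an extension $\sigma_s\in Q$ of each word $s$ of length $n$. Repeated use of (b) gives $(x^{(m)}_{\sigma_s|m})_s\in G_n$ for $m\ge n$. Since $G_n$ is closed, $(x(\sigma_s))_s\in G_n$. Therefore the nonempty compact sets

$$
K_s=\overline{\{x(\sigma):\sigma\in Q\text{ extends }s\}}
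$$

satisfy $\prod_{|s|=n}K_s\subseteq G_n$. They decrease along every branch. For $\sigma\in\{0,1\}^{\mathbb N}$, define $C_\sigma=\lim_n\min K_{\sigma|n}$. This is a Borel function of $\sigma$, and $C_\sigma\in K_{\sigma|n}\subseteq B$ for all $n$. A list of sets $C_\sigma$ with distinct prefixes of length $n$ is, up to order, a sublist of a tuple in $G_n$. By (a), the family $(C_\sigma)$ and the sets $H_{k_n}$ form a tree. ∎

**Proposition 7.** *Let $T=(D_j)_{j\ge1}$ and $H_1\supseteq H_2\supseteq\cdots$ be in $\mathcal C$. Suppose that each $D_j$ contains some $H_k$, and that $T$ has at least $k$ support constraints over $H_k$ for every $k$. Then $\mathcal C$ has a tree. In particular, $\mathcal C$ has a tree if some countable list in $\mathcal C$ has infinitely many support constraints.*

*Proof.* A set containing $H$ is not a support constraint over $H$. We can therefore choose $k_1<k_2<\cdots$ and $0=j_0<j_1<\cdots$ so that $H_{k_n}\subseteq D_j$ for $j\le j_{n-1}$, and so that $n$ support constraints over $H_{k_n}$ have indices in $(j_{n-1},j_n]$. On this range of indices put $\eta_j=1/\log(n+2)$. Let $\mu$ be the law of the random set of Lemma 5, which is a distribution on $\mathcal C$ by Assumption 2. For fixed $N$, that lemma gives

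$$
\Pr[\operatorname{sol}(H_{k_n}+C_1+\dots+C_N)\in C_{N+1}]\le\frac1{\log(n+2)}+\Bigl(1-\frac1{\log^N(n+2)}\Bigr)^n ,
$$

which tends to $0$ as $n\to\infty$. Lemma 6 applies. For the last assertion take $H_k=D_1\cap\dots\cap D_k$. ∎

**Proposition 8.** *If $\mathcal C$ has a tree, then $\mathsf V_N\to1$ almost surely under some distribution on $\mathcal C$.*

*Proof.* Let a scenario be $C_\sigma\cap H_J$, where $\sigma$ is a sequence of independent fair bits and $J$ is an independent positive integer with $\Pr[J\ge n]=1/n$. If $M$ is the largest of the first $N$ values of $J$, then

$$
\theta_N^*=\operatorname{sol}(H_M+C_{\sigma_1}+\dots+C_{\sigma_N}).
$$

Put $n=\lceil\sqrt N\rceil$. The probability that $M<n$, or that two of $\sigma_1,\dots,\sigma_N$ share their prefix of length $n$, is at most $(1-1/n)^N+N^22^{-n}$. This is summable in $N$, so almost surely neither event occurs for large $N$.

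Sequences with distinct prefixes of length $n$ have distinct prefixes of length $M\ge n$. The definition of a tree then gives $\theta_N^*\notin C_\sigma$ whenever $\sigma|n$ is new. Hence $\mathsf V_N\ge1-N2^{-n}$ for all large $N$. ∎

## 4. Convergence of the violation probability.

We now prove that a failure of exponential decay produces a tree. The main estimate combines a forward argument with backwards analysis [17], in which the sample is dismantled one scenario at a time.

**Lemma 9.** *Let $S_m=(C_1,\dots,C_m)$ have independent entries with distribution $\mu$, and let $H$ be closed. Put $v(S)=\mu[\{C:\operatorname{sol}(H+S)\notin C\}]$. Fix $\eta\in(0,1)$ and integers $a,q\ge1$, and call $S$ exposed if $v(S)>1-\eta$. Suppose that, for every $m\ge0$, almost surely:*

1. *at most $a$ entries $C$ of $S_m$ are support constraints over $H$ for which $S_m-C$ is not exposed;*
2. *$\Pr[S_m,\dots,S_{m+q}\text{ are all exposed}\mid S_m]\le1-\eta$.*

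*Then, for $M\ge6a$, $L=\lfloor M/3\rfloor$, and $\varepsilon\in(0,1)$,*

$$
\Pr[v(S_M)>\varepsilon]\le e^{4a}\Bigl((1-\varepsilon)^L+(1-\eta)^{\lfloor L/q\rfloor}\Bigr). \tag{5}
$$

*Proof.* Let $A_m$ be the event that $S_{m-1}$ is not exposed and $\operatorname{sol}(H+S_{m-1})\notin C_m$. Let $\mathcal E_m$ be the $\sigma$-algebra of events invariant under permutations of the first $m$ scenarios. Averaging over these permutations and using hypothesis 1 gives $\Pr[A_m\mid\mathcal E_m]\le a/m$.

Let $W$ be the event that $v(S_M)>\varepsilon$ and that no $A_m$ with $M-2L<m\le M$ occurs. The events $\{v(S_M)>\varepsilon\},A_{m+1},\dots,A_M$ all belong to $\mathcal E_m$. Conditioning successively, we obtain

$$
\Pr[W]\ge\Pr[v(S_M)>\varepsilon]\prod_{m=M-2L+1}^M\Bigl(1-\frac am\Bigr)\ge e^{-4a}\Pr[v(S_M)>\varepsilon].
$$

The last step uses $a/m\le3a/M\le1/2$ and $1-x\ge e^{-2x}$ on $[0,1/2]$.

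Suppose that $W$ occurs and that some $S_m$ with $M-2L\le m\le M-L$ is not exposed. Since $A_{m+1}$ fails, the solution does not change at time $m+1$, and so $S_{m+1}$ is not exposed either. By induction the solution is constant up to time $M$. Thus $v(S_{M-L})>\varepsilon$, and the last $L$ scenarios all contain $\operatorname{sol}(H+S_{M-L})$. This has probability at most $(1-\varepsilon)^L$.

The remaining possibility is that $S_{M-2L},\dots,S_{M-L}$ are all exposed. By hypothesis 2, applied to consecutive blocks of $q$ scenarios, this has probability at most $(1-\eta)^{\lfloor L/q\rfloor}$. Adding the two bounds proves (5). ∎

Fix now a distribution $\mathsf P$, carried by a Borel set $\Delta\subseteq\mathcal C$. A Borel family $\mathcal N$ of finite lists in $\Delta$ is *negligible* if its lists of length $m$ form a $\mathsf P^m$-null set for every $m\ge0$. In particular it does not contain the empty list. The phrase "almost every list" refers to this notion.

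Given a negligible family $\mathcal N$, call $S$ *$\mathcal N$-generic* if $S+R\notin\mathcal N$ for almost every $R$. The empty list is generic, and generic lists lie outside $\mathcal N$. By Fubini's theorem, almost every extension of a generic list is generic. We can therefore extend a list repeatedly, each time choosing from a nonnegligible family of extensions, without ever entering $\mathcal N$.

For a Borel set $F\subseteq\Delta$ define

$$
\mathsf V_F(S)=\mathsf P[\{C\in F:\operatorname{sol}(S)\notin C\}],\qquad
p_N(S,F,\varepsilon)=\mathsf P^N[\{R:\mathsf V_F(S+R)>\varepsilon\}].
$$

The pair $(F,\varepsilon)$ is *fast after $S$* if there is an integer $j\ge1$ such that $p_N(S,F,\varepsilon)\le je^{-N/j}$ for all $N\ge0$. The set $F$ is *tame after $S$* if this holds for every $\varepsilon>0$. When $S$ is empty we simply say *fast* and *tame*.

**Lemma 10.** *Suppose that $\Delta$ is not tame. Then there are a Borel set $E$ with $\mathsf P[E]>0$ and a negligible family $\mathcal N$ such that, for $S\notin\mathcal N$, no Borel subset of $E$ of positive probability is tame after $S$.*

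*Proof.* We have

$$
\mathsf V_{F\cup F'}\le\mathsf V_F+\mathsf V_{F'},\qquad|\mathsf V_F-\mathsf V_{F'}|\le\mathsf P[F\triangle F']. \tag{6}
$$

Hence finite unions and limits in measure of tame sets are tame, and there is a tame set $Z$ of maximal probability. Since $\Delta$ is not tame, $E=\Delta\setminus Z$ has positive probability. By maximality, no subset of $E$ of positive probability is tame. It remains to show that, for $S$ outside one negligible family, every set that is tame after $S$ is tame.

Suppose that a pair $(A,\varepsilon)$ is fast after a nonnegligible family of lists. We claim that it is fast. This is clear if the family contains the empty list. Otherwise there are $n,j\ge1$ and a set $G\subseteq\Delta^n$ of probability $\gamma>0$ such that $p_N(S,A,\varepsilon)\le je^{-N/j}$ for all $S\in G$ and all $N$. A sample of size $N$ contains $\lfloor N/n\rfloor$ disjoint blocks of length $n$. The probability that none lies in $G$ is $(1-\gamma)^{\lfloor N/n\rfloor}$. Conditioning on each block in turn, and using that the solution does not depend on the order of the sample, we get

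$$
p_N(\varnothing,A,\varepsilon)\le(1-\gamma)^{\lfloor N/n\rfloor}+\lfloor N/n\rfloor\,j\,e^{-(N-n)/j}.
$$

This proves the claim.

Let $\mathcal A$ be a countable algebra generating the Borel sets of $\Delta$. Let $\mathcal N$ consist of the lists $S$ for which some pair $(A,\varepsilon)$, with $A\in\mathcal A$ and $\varepsilon>0$ rational, is fast after $S$ but is not fast. By the claim, $\mathcal N$ is negligible.

Suppose that $S\notin\mathcal N$ and that $F$ is tame after $S$. For rational $\varepsilon>0$ choose $A\in\mathcal A$ with $\mathsf P[A\triangle F]<\varepsilon$. By (6), $(A,2\varepsilon)$ is fast after $S$, and hence it is fast. By (6) again, $(F,3\varepsilon)$ is fast. Thus $F$ is tame. ∎

**Theorem 11.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *$\mathcal C$ has no tree.*
2. *For every distribution on $\mathcal C$ and every $\varepsilon>0$ there are $K,\kappa>0$ such that $\Pr[\mathsf V_N>\varepsilon]\le Ke^{-\kappa N}$ for all $N$.*
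3. *Under every distribution on $\mathcal C$, $\mathsf V_N\to0$ almost surely.*
4. *$\mathcal C$ is universally consistent.*
5. *There is no distribution on $\mathcal C$ under which $\mathsf V_N\to1$ almost surely.*

*Proof.* The Borel–Cantelli lemma gives $2\Rightarrow3$. The implications $3\Rightarrow4\Rightarrow5$ are immediate, and $5\Rightarrow1$ is Proposition 8. To prove $1\Rightarrow2$, suppose that statement 2 fails for some $\mathsf P$. Then $\Delta$ is not tame. Take $E$ and $\mathcal N$ from Lemma 10. We construct a tree.

Let $S$ be a finite list, $F$ a Borel set, and $n\ge1$. Call $(S,F,n)$ *productive* if there is a nonnegligible family of lists $R$ with the following property: $R$ has $n$ entries $D_1,\dots,D_n\in F$ that are support constraints of $S+R$, and the set

$$
F'=\{C\in F:\operatorname{sol}(S+R-D_i)\in C\text{ for }i=1,\dots,n\} \tag{7}
$$

has positive probability. There are two cases.

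*Case 1: $(S,F,n)$ is productive for every $\mathcal N$-generic $S$, every Borel $F\subseteq E$ of positive probability, and every $n$.*

Start from the empty list $S_0$ and from $F_0=E$. At step $k$, apply productivity to $(S_{k-1},F_{k-1},k)$, choosing $R$ so that $S_k=S_{k-1}+R$ is generic. Let $T_k$ be the list of the $k$ designated support constraints, and let $F_k$ be the set (7). Put

$$
H_k=\bigcap(S_k-T_k),\qquad T=T_1+T_2+\cdots.
$$

Then $H_{k+1}\subseteq\bigcap S_k=H_k\cap\bigcap T_k$.

Let $D$ be an entry of $T_k$, and put $\theta=\operatorname{sol}(S_k-D)=\operatorname{sol}(H_k+T_k-D)$. For $l<k$, every entry of $T_l$ contains $\theta$ because it contains $H_k$. For $l>k$, every entry of $T_l$ contains $\theta$ because it belongs to $F_{l-1}\subseteq F_k$. By (3), $\theta=\operatorname{sol}(H_k+T-D)$. Since $\theta\notin D$, the list $T$ has at least $k$ support constraints over $H_k$. Proposition 7 gives a tree.

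*Case 2: some triple $(S,F,n)$, with $S$ $\mathcal N$-generic, $F\subseteq E$, and $\mathsf P[F]>0$, is not productive.*

Let $\mu=\mathsf P[\,\cdot\mid F]$ and $w=\mathsf V_F/\mathsf P[F]$. For almost every $R$ and for $\mu$-almost every $C$, fewer than $n$ entries $D\in F$ of $R$ are support constraints of $S+R$ with $\operatorname{sol}(S+R-D)\in C$. Integrating over $C$ gives, for almost every $R$,

$$
\sum_{D}\bigl(1-w(S+R-D)\bigr)\le n, \tag{8}
$$

where $D$ ranges over the entries of $R$ that lie in $F$ and are support constraints of $S+R$.

Let $\mathcal N'$ consist of the lists $R$ such that either $S+R\in\mathcal N$, or (8) fails with $R+R'$ in place of $R$ for a nonnegligible family of $R'$. By genericity of $S$ and Fubini's theorem, $\mathcal N'$ is negligible.

We claim that for every $R\notin\mathcal N'$ and every integer $q\ge2$ there is a nonnegligible family of lists $R'$ such that

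$$
\mu^q\Bigl[w(S+R+R'+C_1+\dots+C_j)>1-\tfrac1q\ \text{ for } j=0,\dots,q\Bigr]>1-\tfrac1q. \tag{9}
$$

Suppose that this fails for some $R$ and $q$. Since $\mu$ is absolutely continuous with respect to $\mathsf P$, Fubini's theorem shows that, for almost every list $O$, the hypotheses of Lemma 9 hold with

$$
H=\bigcap(S+R+O),\qquad\eta=1/q,\qquad a=nq.
$$

Indeed, hypothesis 1 follows from (8), to which each entry counted there contributes at least $1/q$. Hypothesis 2 is the failure of (9) for $R'=O+S_m$.

Now append $N$ independent scenarios with distribution $\mathsf P$ to $S+R$. Condition on which of them lie in $F$, and on the list $O$ of those that do not. The $M$ scenarios in $F$ are then independent with distribution $\mu$, so (5) applies for $M\ge6a$, with constants that do not depend on $O$. Moreover, $M\ge N\mathsf P[F]/2$ except with exponentially small probability. It follows that $F$ is tame after $S+R$. As $S+R\notin\mathcal N$, this contradicts Lemma 10, and the claim is proved.

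Using the claim, choose lists $R_2,R_3,\dots$ successively so that $R_2+\dots+R_q$ is $\mathcal N'$-generic and (9) holds with $R=R_2+\dots+R_{q-1}$ and $R'=R_q$. The sets $H_q=\bigcap(S+R_2+\dots+R_q)$ decrease and belong to $\mathcal C$. For independent $C_i$ with distribution $\mu$ and for $j\le q$, (9) gives

$$
\Pr[\operatorname{sol}(H_q+C_1+\dots+C_j)\in C_{j+1}]\le2/q.
$$

Lemma 6 gives a tree in this case too. ∎

**Theorem 12.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $\mathcal C$ has no chain, then under every distribution $\Pr[\mathsf V_N>0]$ decays exponentially.*
2. *If $\mathcal C$ has a chain, then under some distribution $\mathsf E[\mathsf V_N]\ge1/(8N)$ for all $N\ge1$.*
3. *If $\mathcal C$ has no tower, then under every distribution $\mathsf E[\mathsf V_N]=O(1/N)$. Moreover, there are $d,K,\kappa$, depending on the distribution, such that for all $N\ge d$ and $\varepsilon\in(0,1)$,*
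$$
\Pr[\mathsf V_N>\varepsilon]\le\binom Nd(1-\varepsilon)^{N-d}+Ke^{-\kappa N}. \tag{10}
$$
4. *If $\mathcal C$ has a tower, then for every positive sequence $r_N\to0$ there is a distribution under which $\mathsf E[\mathsf V_N]\ge r_N$ for infinitely many $N$.*

*A class with a tree has a tower, and a class with a tower has a chain.*

*Proof.* For point 1, the feasible sets of (1) decrease and belong to $\mathcal C$, so the solution changes only finitely often. A solution with positive violation probability is almost surely violated later. Hence $\gamma=\Pr[\mathsf V_n=0]>0$ for some $n\ge1$. Split the sample into blocks of length $n$. If the solution of one block has violation probability $0$, then almost surely it satisfies all the other scenarios and equals $\theta_N^*$. Thus $\Pr[\mathsf V_N>0]\le(1-\gamma)^{\lfloor N/n\rfloor}$.

For point 2, let a scenario be $H_J$, where $\Pr[J=n]=2^{-n}$. If $M$ is the largest of the first $N$ values of $J$, then $\mathsf V_N=2^{-M}$ by (3). Choose $k$ with $2N\le2^k<4N$. Then $\Pr[M\le k]\ge1/2$, and so $\mathsf E[\mathsf V_N]\ge1/(8N)$.

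For point 3, let $h(S)$ be the supremum of the integers $j$ for which a nonnegligible family of lists $R$ has at least $j$ entries that are support constraints of $S+R$. Suppose that $\{S:h(S)<\infty\}$ is negligible. Then we can build generic lists $S_k=S_{k-1}+R_k$ such that $R_k$ contains a list $T_k$ of $k$ support constraints of $S_k$. With $H_k=\bigcap(S_k-T_k)$ these form a tower, which is excluded. So there are integers $n,h_0$ with

$$
\gamma=\mathsf P^n[h(S)\le h_0]>0.
$$

We may take $n\ge1$, since $h(S+R)\le h(S)$ for almost every $R$. Put $d=n+h_0$.

Except with probability $(1-\gamma)^{\lfloor N/n\rfloor}$, one of the disjoint blocks $S$ of length $n$ in the sample has $h(S)\le h_0$. Let $R$ be a minimal sublist of the other scenarios with $\operatorname{sol}(S+R)=\theta_N^*$. All its entries are support constraints of $S+R$, so almost surely it has length at most $h_0$. Hence some $d$ scenarios have the solution $\theta_N^*$. For each fixed choice of $d$ indices, the probability that their solution has violation probability above $\varepsilon$ and satisfies the other $N-d$ scenarios is at most $(1-\varepsilon)^{N-d}$. A union bound gives (10).

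Those $d$ scenarios include every support constraint of the whole sample. The number $s_N$ of support constraints therefore satisfies $\mathsf E[s_N]\le d+N(1-\gamma)^{\lfloor N/n\rfloor}$, which is bounded. By exchangeability, $\mathsf E[\mathsf V_N]=\mathsf E[s_{N+1}]/(N+1)=O(1/N)$.

For point 4, choose $1=N_0<N_1<\cdots$ growing so fast that

$$
p_k:=\max\{8r_{N_k},\,2/N_k\}\le2^{-k-2}/N_{k-1}.
$$

Choose $n_1<n_2<\cdots$ with $(1-2^{-N_k})^{n_k}\le1/4$. With probability $p_k$, let a scenario be of *level $k$*: it is the intersection of $H_{n_k}$ with a uniformly random sublist of $T_{n_k}$. With the remaining probability let it be $\Theta$.

Among the first $N_k$ scenarios, a level above $k$ appears with probability at most $1/8$, and level $k$ is absent with probability at most $e^{-2}$. So with probability at least $1/2$ the highest level present is $k$. Scenarios of lower levels contain $H_{n_k}$ and are then redundant. Conditionally on the levels, Lemma 5 with $\eta=1/2$ shows that a new scenario of level $k$ is violated with probability at least $1/4$. Hence $\mathsf E[\mathsf V_{N_k}]\ge p_k/8\ge r_{N_k}$.

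Finally, point 3 and Proposition 8 show that a class with a tree has a tower. In a tower, (3) gives $\operatorname{sol}(H_n)\prec\operatorname{sol}(H_n+T_n)\preceq\operatorname{sol}(H_{n+1})$, so the sets $H_n$ form a chain. ∎

*Remark.* The constants in these theorems cannot in general be made independent of $\mathsf P$. If the Helly dimension is a finite number $d$, the union bound above gives (2) for every distribution. If it is infinite, Lemma 5 applied to scenarios $H\cap C$ gives $\sup_{\mathsf P}\mathsf E[\mathsf V_N]=1$ for every $N\ge1$. The classes of Example 2 are thus universally consistent although they admit no distribution-free bound. □

## 5. Back to convex constraints.

We return to the two hypotheses singled out in [16], finite dimension and convexity. We keep the constraints convex and let the domain or the cost vary. In the following two settings, universal consistency holds only where Helly's theorem already explains it.

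**Theorem 13.** *Let $\Theta$ be a compact, convex, metrizable subset of a Hausdorff locally convex space. Let $\mathcal C$ be the class of its closed convex subsets, and let the tie-break functions be continuous and linear.*

1. *If $c$ is continuous and linear, then $\mathcal C$ is universally consistent if and only if $\Theta$ is finite-dimensional.*
2. *Suppose that $\Theta\subset\mathbb R^d$ has nonempty interior, and that $c$ is $C^2$ in a neighborhood of $\Theta$ with $\nabla c\ne0$ on $\Theta$. Then $\mathcal C$ is universally consistent if and only if $c$ is quasiconvex on $\Theta$.*

*Whenever consistency fails, $\mathsf V_N\to1$ almost surely under some distribution on $\mathcal C$.*

*Proof.* Suppose first that $\Theta$ has dimension $d$ and that $c$ is quasiconvex. By Helly's theorem, an infeasible finite program has an infeasible subprogram with at most $d+1$ constraints. If a finite program has the solution $\theta^*\ne\infty$, the points preceding $\theta^*$ are covered by two convex sets that miss the feasible set:

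$$
\{c<c(\theta^*)\}\qquad\text{and}\qquad\{c\le c(\theta^*)\}\cap\{(g_j)_j<_{\rm lex}(g_j(\theta^*))_j\}.
$$

By Helly's theorem each of them is excluded by at most $d$ constraints. So the Helly dimension is at most $2d+1$, there is no tower, and $\mathcal C$ is universally consistent. For the converses, by Propositions 7 and 8 it suffices to exhibit a list with infinitely many support constraints.

Let $c$ be linear and $\Theta$ infinite-dimensional. No finite collection of linear functionals separates the points of $\Theta$. We can thus choose inductively points $a_j\prec b_j$ in $\Theta$ and continuous linear functionals $\varphi_j$ such that

$$
\varphi_i(a_j)=\varphi_i(b_j)\ \text{ for } i<j,\qquad\varphi_j(a_j)\ne\varphi_j(b_j).
$$

The map

$$
\Phi(t)=\sum_{j\ge1}2^{-j}\bigl((1-t_j)a_j+t_jb_j\bigr)
$$

from $[0,1]^{\mathbb N}$ to $\Theta$ is continuous and affine. It is injective, because $\varphi_j$ separates $\Phi(t)$ from $\Phi(t')$ when $j$ is the first index at which $t$ and $t'$ differ. The sets $D_j=\Phi(\{t_j=1\})$ are closed and convex, and their intersection is the single point $x=\Phi(1,1,\dots)$. The point $x-2^{-j}(b_j-a_j)$ precedes $x$ and lies in every $D_i$ with $i\ne j$. So every $D_j$ is a support constraint.

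Now let $c$ be as in point 2 and not quasiconvex. We use the following criterion [14]. A $C^2$ function without critical points on an open convex set is quasiconvex if $u^\top\nabla^2c(x)u\ge0$ whenever $u^\top\nabla c(x)=0$. By continuity, $c$ is not quasiconvex on the interior of $\Theta$. Hence there are an interior point $x$ and a vector $u\perp\nabla c(x)$ with $u^\top\nabla^2c(x)u<0$.

Give the point $x+su+t\nabla c(x)$ the coordinates $(s,t)$. By the implicit function theorem there is a rectangle $Q=[0,a]\times[-b,b]$ in $\Theta$ on which $c<c(x)$ exactly when $t<\psi(s)$. Here $\psi$ is $C^2$, $\psi(0)=0$, $|\psi|<b$, and

$$
\psi''(0)=-\frac{u^\top\nabla^2c(x)u}{\|\nabla c(x)\|^2}>0.
$$

Shrink $a$ so that $\psi$ is strictly convex. For $j\ge1$, let $\ell_j$ be the affine function that agrees with $\psi$ at the endpoints of $I_j=[2^{-j}a,2^{-j+1}a]$, and put $D_j=\{(s,t)\in Q:t\ge\ell_j(s)\}$.

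Since $\sup_j\ell_j\ge\psi$ on $[0,a]$, we have $c\ge c(x)$ on $\bigcap_jD_j$. At the midpoint $\bar s$ of $I_j$, the supremum of $\ell_i(\bar s)$ over $i\ne j$ is attained at a neighboring index, and by strict convexity it is smaller than $\psi(\bar s)$. Deleting $D_j$ therefore admits a point of cost below $c(x)$. Again every $D_j$ is a support constraint. ∎

## 6. Conclusions.

For intersection-closed classes of closed constraints in a compact metrizable space, with a lower semicontinuous cost and a lexicographic tie-break, the violation probability of the scenario solution vanishes under every distribution exactly when the class has no tree. The convergence is then almost sure, with the exponential tail bounds that the argument of [16] requires, and chains and towers determine its rate in expectation. Two questions remain open.

- Countable intersections entered the proof of Theorem 11 only through Proposition 7. We do not know whether the theorem holds for classes closed under finite intersections alone.
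- Our proofs rely on the monotonicity (3) of the global minimizer. They do not cover algorithms that return a local solution of (1).
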